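\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inte}{int}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\hfill$\square$\par\medskip}

\title{Movement of Bayesian Nash Equilibrium under Learning of the Prior:\\ Dichotomy Theorem and Growth Rates}
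\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Su and Xu~\cite{SX} show that a strongly concave Bayesian game has a unique equilibrium when its cross-effect matrix satisfies $\rho(M)<1$, and they bound the effect of one perturbation of the prior. We ask how far this equilibrium travels in total when an unknown prior is learned from $T$ independent samples. The expected sum of squared revisions of a bounded Bayesian forecast stays bounded. For equilibria this usually fails. In smooth contractive games with scalar actions, additive private values, a wide enough range of types and strongly connected interactions, the worst-case sum is bounded if and only if the game has a potential after each marginal utility is multiplied by a positive function of the player's own action. Otherwise it grows at least like a power of $T$, even when the marginal distributions are known. We find the exact order of growth for the quadratic games in this class. For all smooth contractive games the growth exponent is at most $\frac2\pi\arcsin\rho(M)$, and no smaller function of $\rho(M)$ is valid for all numbers of players.
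\end{abstract}

\section{Introduction}

A Bayesian Nash equilibrium (BNE) is computed from a joint distribution of the players' types. In applications this distribution is estimated, and every new observation changes the estimate and hence the equilibrium strategies. Revising a pricing rule or a production plan is costly, so it is natural to ask how much revision the whole learning process can require.

One stream of research establishes that the equilibrium is well defined and stable. Meirowitz~\cite{Mei}, Ui~\cite{Ui} and Guo et al.~\cite{GXZ} give conditions for existence and uniqueness. Su and Xu~\cite{SX} obtain both from a contraction condition $\rho(M)<1$. For two priors with equal marginals, they bound the squared distance between the equilibria by a multiple of the Kullback--Leibler divergence. Along a learning process these divergences add up, in expectation, to the mutual information between the sample and a new type profile, which cannot be bounded in terms of the game. Tao and Xu~\cite{TX} let myopic players use the BNE of the current predictive distribution, and prove convergence rates for regular parametric families.

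A second stream concerns the volatility of rational beliefs. The posterior mean of a bounded quantity is a martingale, so its expected squared revisions sum to at most the prior variance, whatever the statistical model. This identity is central to Ely et al.~\cite{EFK}, and Augenblick and Rabin~\cite{AR} build a test of rationality on it. Allen et al.~\cite{AMS} observe that average expectations do not obey the law of iterated expectations. Bergemann et al.~\cite{BHM} maximize the variance of aggregate actions over static information structures. These works do not determine the cumulative movement of an equilibrium.

The closest estimates we know come from numerical analysis. For $T$ Galerkin solutions on nested subspaces, Feischl~\cite{Fei} bounds the sum of squared increments by $O(T^{1-\delta})$ for some $\delta>0$. Gantumur~\cite{Gan} gives explicit constants and an indefinite example in which a uniform bound fails. Feischl and Niederkofler~\cite{FN} treat nonlinear monotone equations. An interior BNE is a Galerkin solution, but of a restricted kind: the game is fixed, the subspaces consist of measurable functions, and the shocks are bounded and privately known. These estimates do not tell which games have unbounded movement.

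We study the worst-case expected sum $V_T$ of squared revisions in a fixed smooth game with $\rho(M)<1$. Our contributions are as follows.

\begin{itemize}
\item \textbf{Dichotomy.} For scalar actions, additive private values, a wide enough type range and strongly connected interactions, $V_T$ is bounded exactly for rescaled potential games. In every other such game $V_T$ grows polynomially (Theorem~\ref{thm:dich}). The criterion cannot be read from linearizations: an arbitrarily small quadratic term in demand makes the movement of a Cournot duopoly unbounded, although each linearization has a weighted potential (Example~\ref{ex:cournot}).

\item \textbf{Growth rates.} In every smooth contractive game the expected number of large revisions is bounded (Theorem~\ref{thm:jumps}), and $V_T\le T^{\frac2\pi\arcsin\rho(M)+o(1)}$ (Theorem~\ref{thm:upper}). Under private values and suitable interiority conditions, we determine $V_T$ up to constant factors for irreducible quadratic games without a potential, and its exponent for a class of nonlinear two-player games (Theorem~\ref{thm:exact}). Supermodular games approach the general bound (Example~\ref{ex:ring}).

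\item \textbf{Sampling versus private information.} Public observation of one independent type profile per period, with known marginals, has the same worst-case movement as arbitrary private signals (Theorem~\ref{thm:sim}).
\end{itemize}

Section~\ref{se:model} sets up the model, and Section~\ref{se:sim} reduces sampling to general information. Section~\ref{se:upper} contains the upper bounds, Section~\ref{se:lower} the dichotomy, and Section~\ref{se:exact} the exact rates. Section~\ref{se:end} discusses what remains open.

We write $\|\cdot\|$ for the Euclidean norm and its induced matrix norm, $\|v\|_S^2=v^*Sv$, and $\|\cdot\|_p$ for the $\mathcal L^p$-norm of a random vector. The imaginary unit is $\ii$. The letters $c,C$ denote positive constants that may change from line to line and never depend on the horizon $T$.

\section{The Model}\label{se:model}

There are $n\ge2$ players. Player $i$ has a type $\theta_i\in\Theta_i$, an action $a_i\in\A_i$ and a utility $u_i(a,\theta)$. The sets $\Theta_i$ and $\A_i$ are compact convex subsets of Euclidean spaces with nonempty interior, and $\Theta$ and $\A$ are their products. Put $F_i:=-\nabla_{a_i}u_i$ and $J:=\nabla_aF$, with blocks $J_{ij}=\nabla_{a_j}F_i$. The following smooth version of the conditions of~\cite{SX} is in force throughout.

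\begin{assumption}\label{ass:main}
(a) The functions $u_i$, $F$ and $J$ are continuous in $(a,\theta)$, for $a$ in a neighborhood of $\A$ and $\theta\in\Theta$.
(b) On $\A\times\Theta$, $J_{ii}\succeq\sigma_iI$ with $\sigma_i>0$, and $\|J_{ij}\|\le\tau_{ij}$ for $j\ne i$.
(c) The matrix with entries $M_{ii}=0$ and $M_{ij}=\tau_{ij}/\sigma_i$ has spectral radius $\rho(M)<1$.
\end{assumption}

\begin{definition}[Information flow]\rm
An \emph{information flow} is a probability space carrying a type profile $\theta$ and, for each player, a filtration $(\F_i^t)_{t\ge0}$ such that $\theta_i$ is $\F_i^0$-measurable. An \emph{equilibrium at date $t$} is an $\A$-valued random vector $x^t$ such that each $x_i^t$ is $\F_i^t$-measurable and, almost surely,
\begin{equation}\label{eq:foc}
\ip{\E[F_i(x^t,\theta)\mid\F_i^t]}{a_i-x_i^t}\ge0,\qquad\forall a_i\in\A_i .
\end{equation}
The \emph{movement} of the flow up to date $T$ is $\sum_{t=1}^T\E\|x^t-x^{t-1}\|^2$.
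\end{definition}

For an $\A$-valued random vector $y$, let $\Psi_i^t(y)$ be the maximizer of $\E[u_i(\cdot,y_{-i},\theta)\mid\F_i^t]$ over $\A_i$. As in~\cite[Theorem~3.1]{SX}, adding the two first-order conditions gives
\begin{equation}\label{eq:lip}
\|\Psi_i^t(y)-\Psi_i^t(y')\|\le\sum_jM_{ij}\,\E\big[\|y_j-y_j'\|\,\big|\,\F_i^t\big].
\end{equation}
Fix $w\in\R^n_{++}$ and $\alpha<1$ with $Mw\le\alpha w$. Then $\Psi^t$ is an $\alpha$-contraction in the norm $\max_i\|y_i\|_p/w_i$. Hence $x^t$ exists, is almost surely unique, and satisfies
\begin{equation}\label{eq:res}
\|x^t-y\|_p\le C\max_i\|\Psi_i^t(y)-y_i\|_p,\qquad p\in\{2,\infty\}.
\end{equation}

In a \emph{learning model}, the type distribution $\eta$ is random with a commonly known law. Given $\eta$, the profiles $\theta,\theta^1,\theta^2,\dots$ are independent with law $\eta$. After observing $\theta^1,\dots,\theta^t$, the players use the BNE $f^*_{\eta^t}$ of the predictive distribution $\eta^t=\E[\eta\mid\theta^1,\dots,\theta^t]$. This is the risk-neutral, common-prior form of the predictive model of~\cite{TX}, except that we require neither densities nor full support. The actions $x^t=f^*_{\eta^t}(\theta)$ are the equilibria of the flow $\F_i^t=\sigma(\theta_i,\theta^1,\dots,\theta^t)$.

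\begin{definition}[Worst-case movement]\rm
With the supremum taken over all learning models,
\[
V_T:=\sup\ \sum_{t=1}^T\E\big\|f^*_{\eta^t}(\theta)-f^*_{\eta^{t-1}}(\theta)\big\|^2 .
\]
\end{definition}

The sequence $V_T$ is nondecreasing and depends only on the game. When the marginals $\eta_i$ are known, the $t$-th summand is $\sum_i\E\|f^*_{i,\eta^t}-f^*_{i,\eta^{t-1}}\|^2_{\mathcal L^2(\eta_i)}$, so revisions are measured as in~\cite[Theorem~6.2]{SX}.

The growth of $V_T$ will be expressed through angles. Let $H$ be a real square matrix with symmetric part $S$ and skew part $K$. If $S\succ0$, put
\[
\angle(H):=\max_{z\ne0}|\arg z^*Hz|=\arctan\|S^{-1/2}KS^{-1/2}\|,
\]
where $z$ is complex. Otherwise put $\angle(H):=\pi/2$. The angle is invariant under transposition and congruence. By \emph{weights} we mean continuous functions $d_i:\A_i\to(0,\infty)$, and $D(a)$ is the block diagonal matrix with blocks $d_i(a_i)I$. The \emph{angle of the game} is
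\[
\varphi:=\inf_{d}\ \max_{(a,\theta)\in\A\times\Theta}\angle\big(D(a)J(a,\theta)\big).
\]

\begin{proposition}\label{prop:angle}
We have $\varphi\le\arcsin\rho(M)$. Moreover, for some constant weights, $DF(\cdot,\theta)$ is strongly monotone uniformly in $\theta$.
\end{proposition}

\begin{proof}
Let $\rho(M)<r<1$. Choose positive vectors $p,q$ with $Mp\le rp$ and $M^\top q\le rq$, and put $s_i=q_i/p_i$ and $d_i=s_i/\sigma_i$. The blocks $J_{ii}$ are Hessians, so their contribution to $z^*DJz$ is real and at least $\sum_is_i\|z_i\|^2$. The contribution of the other blocks has modulus at most
\[
\sum_{i,j}s_iM_{ij}\|z_i\|\|z_j\|\le\frac12\sum_{i,j}q_iM_{ij}p_j\Big(\frac{\|z_i\|^2}{p_i^2}+\frac{\|z_j\|^2}{p_j^2}\Big)\le r\sum_is_i\|z_i\|^2 .
\]
Thus $\angle(DJ)\le\arcsin r$ and $\re z^*DJz\ge(1-r)\sum_is_i\|z_i\|^2$.
\end{proof}

\section{From samples to information flows}\label{se:sim}

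Learning models look special, since their data are public and exchangeable. The next theorem shows that this does not reduce the worst case.

\begin{theorem}[Equivalence of sampling and private information]\label{thm:sim}
For every $T$, $V_T$ equals the supremum of the movement over all information flows. The value is unchanged if we allow only learning models in which $\eta$ takes finitely many values, all finitely supported and all with the same marginals.
\end{theorem}

Using private keys to turn a public message into private signals goes back to Lehrer and Sorin~\cite{LS}. Kuwahara et al.~\cite{KMY} do so with a public signal independent of each single type. Here there is no designer, and exchangeable data must release the signals in a prescribed order. We arrange this with Shamir's threshold scheme~\cite{Sha}.

\begin{proof}
Fix a flow. We approximate its equilibria in $\mathcal L^2$ by those of learning models of the stated kind.

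\underline{Step 1: uniform signals}. Condition~\eqref{eq:foc} is preserved when independent noise is added to $\F_i^t$, and when $\F_i^t$ is reduced to a $\sigma$-field for which $x_i^t$ is still measurable. We use the distributional transform~\cite{Rus}: given a real random variable $W$, a random vector $Y$ and independent uniform noise, there is a uniform variable $U$, a function of these and independent of $Y$, such that $W$ is almost surely a function of $(Y,U)$. Code the actions $x_i^1,\dots,x_i^T$ by real numbers and apply this successively. We may then assume that
\[
\F_i^t=\sigma(Y_i,U_i^1,\dots,U_i^t),\qquad Y_i=(\theta_i,x_i^0),
\]
where, for each fixed $i$, the $U_i^t$ are uniform on $[0,1)$ and independent of each other and of $Y_i$.

Let $q=2^m$, and identify $\{0,\dots,q-1\}$ with the field $\mathbb K$ of $q$ elements. Let $S_i^0$ be the dyadic cube of side $1/q$ that contains $Y_i$, and let $S_i^t=\lfloor qU_i^t\rfloor$ for $t\ge1$.

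\underline{Step 2: the learning model}. The unknown parameter is a family $\zeta=(p_i^s)_{i\le n,\,1\le s\le T}$ of independent random polynomials over $\mathbb K$, where $p_i^s$ is uniform among those of degree less than $s$. Given $\zeta$, generate a type profile as follows. Draw a point of the original probability space, which determines the array $S$. Independently draw $(\lambda_1,\dots,\lambda_n)$ uniformly from $\mathbb K^n$. Draw $R_1,\dots,R_n\in\mathbb K^{nT}$ uniformly subject to $\sum_iR_i=(p_j^s(\lambda_j))_{j,s}$. Player $i$ receives the word
\[
\Big(S_i^0,\ \lambda_i,\ \big(S_i^s+p_i^s(\lambda_i)\big)_{1\le s\le T},\ R_i\Big).
\]
There are finitely many words, and $S_i^0$ locates $\theta_i$ to within $C/q$. We can therefore represent the words by distinct points $\tilde\theta_i\in\Theta_i$ with $\|\tilde\theta_i-\theta_i\|\le C/q$. Let $\eta$ be the law of $\tilde\theta$ given $\zeta$. Given $\zeta$ and $S_i^0$, the rest of the word is uniform. Hence the marginals of $\eta$ do not depend on $\zeta$.

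A complete type profile is equivalent to the variables $(S,\lambda,R_1,\dots,R_{n-1})$, which are independent of $\zeta$, together with the values $p_j^s(\lambda_j)$. A single $R_i$ is pure noise. Let $\tilde\F_i^t$ be generated by $\tilde\theta_i$ and $t$ sample profiles. Outside an $\tilde\F_i^t$-measurable event of probability at most $(T+1)^2/q$, the label $\lambda_i$ and the $t$ sampled labels of player $i$ are distinct. In that case the samples determine $p_i^s$ for $s\le t$, whereas the values $p_i^s(\lambda_i)$ for $s>t$ remain independent and uniform. So the player learns exactly $S_i^0,\dots,S_i^t$ about the current point of the original space. By martingale convergence, every bounded random variable $h$ on that space satisfies
\begin{equation}\label{eq:cond}
\big\|\E[h\mid\tilde\F_i^t]-\E[h\mid\F_i^t]\big\|_2\to0\qquad(m\to\infty).
\end{equation}

\underline{Step 3: convergence}. Fix $t$, and let $x$ and $\tilde x$ be the old and new equilibria. Test the condition for $\tilde x_i$ with $\E[x_i\mid\tilde\F_i^t]$, which approaches $x_i$ by~\eqref{eq:cond}. Since $F$ is uniformly continuous, this gives $\E\ip{F_i(\tilde x,\theta)}{\tilde x_i-x_i}\le o(1)$. By~\eqref{eq:cond} and~\eqref{eq:foc},
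\[
\E\ip{F_i(x,\theta)}{\tilde x_i-x_i}=\E\ip{\E[F_i(x,\theta)\mid\F_i^t]}{\tilde x_i-x_i}+o(1)\ge-o(1).
\]
Subtract, and sum with the constant weights of Proposition~\ref{prop:angle}. Strong monotonicity yields $\|\tilde x-x\|_2\to0$.
\end{proof}

\section{Upper bounds on the movement}\label{se:upper}

\subsection{Large revisions}

We first show that the equilibrium can be tracked to any fixed accuracy with a bounded expected number of changes.

\begin{theorem}[Bounded number of large revisions]\label{thm:jumps}
For every $\epsilon>0$ there is $N<\infty$, depending only on $\epsilon$ and the game, with the following property. For every flow there is an $\A$-valued process $y$ such that $y_i^t$ is $\F_i^t$-measurable, $\|y_i^t-x_i^t\|\le\epsilon$ almost surely for all $i$ and $t$, and $\E\#\{t\ge1:y^t\ne y^{t-1}\}\le N$.
\end{theorem}

In particular, $x^t$ converges almost surely, and unbounded movement can only come from many small revisions.

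\begin{proof}
Call $r>0$ \emph{good} if the assertion holds with tolerance $rw_i$ for player $i$. A large $r$ is good, with $y$ constant. It suffices to show that if $r$ is good, then so is $(1+\alpha)r/2$.

Take $y$ and $N$ for $r$, and put $b_i^t=\Psi_i^t(y^t)$. By~\eqref{eq:lip}, $\|b_i^t-x_i^t\|\le\alpha rw_i$. Let $h_i=(1-\alpha)rw_i/2$ and $\hat y_i^0=b_i^0$. For $t\geq1$, set $\hat y_i^t=b_i^t$ if $\|b_i^t-\hat y_i^{t-1}\|>h_i$, and $\hat y_i^t=\hat y_i^{t-1}$ otherwise. This process is adapted and has the required accuracy. A change of $\hat y_i$ at date $t$ is an $\F_i^t$-measurable event, and by strong concavity it raises the conditional expected utility against $y^t_{-i}$ by at least $\sigma_ih_i^2/2$. With $\bar u=\max|u_i|$ we obtain
\[
\E u_i(\hat y_i^t,y_{-i}^t,\theta)-\E u_i(\hat y_i^{t-1},y_{-i}^{t-1},\theta)\ge\frac{\sigma_ih_i^2}2\,\mathbb P(\hat y_i^t\ne\hat y_i^{t-1})-2\bar u\,\mathbb P(y^t\ne y^{t-1}).
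\]
The left side telescopes. So $\hat y_i$ changes at most $4\bar u(1+N)/(\sigma_ih_i^2)$ times in expectation.
\end{proof}

\subsection{General games}

Between two changes of $y$ the Jacobian is almost constant, and each player knows its own coordinate of $y$. This allows a local analysis with weights that depend on the own action.

\begin{theorem}[Upper bound]\label{thm:upper}
For every $\gamma>2\varphi/\pi$ there is $C$ such that $V_T\le CT^\gamma$ for all $T$. In particular, this holds for every $\gamma>\frac2\pi\arcsin\rho(M)$.
\end{theorem}

\begin{proof}
We may assume $\gamma<1$. Put $k=\tan(\pi\gamma/2)$, and choose weights with $k_0:=\max\tan\angle(DJ)<k$. Fix $\lambda\in(k_0/k,1)$. For $(b,\theta)\in\A\times\Theta$, let $g=D(b)F(\cdot,\theta)$, and let $S$ be $\lambda$ times the symmetric part of $D(b)J(b,\theta)$. These matrices $S$ are uniformly positive definite, and the inequalities~\eqref{eq:sector} of Lemma~\ref{lem:path} (in the Appendix) hold at $b$ with a uniform margin. Hence, for some $\epsilon>0$ independent of $(b,\theta)$, they hold on $\{a\in\A:\max_i\|a_i-b_i\|\le\epsilon\}$.

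Given a flow, take $y$ from Theorem~\ref{thm:jumps} for this $\epsilon$. Write $x(t)=x^{\lfloor t\rfloor}$ and $y(t)=y^{\lfloor t\rfloor}$, put $x(t)=x^0$ for $t<0$, and let $\bar x_\ell$ be the backward average~\eqref{eq:avg}. Define
\[
R:=\int_1^\infty\!\!\int_0^{T+1}\ip{D(y(t))F(x(t),\theta)}{x(t)-\bar x_\ell(t)}\,dt\;\ell^{\gamma-2}\,d\ell .
\]
At time $t$, player $i$ knows $d_i(y_i(t))$ and the $i$-th block of $\bar x_\ell(t)$, which lies in $\A_i$. Thus~\eqref{eq:foc} gives $\E R\le0$.

Fix a sample path and a maximal interval $[s,s+P)\subset[0,T+1)$ on which $y$ is constant. Let $p$ be the $P$-periodic function that agrees with $x$ there. On this interval,
\[
\|\bar x_\ell(t)-\bar p_\ell(t)\|\le e^{-(t-s)/\ell}\max_{t',t''\le T}\|x^{t'}-x^{t''}\|.
\]
Put $\Lambda=\max_{t\le T}\|F(x^t,\theta)\|\cdot\max_{t',t''\le T}\|x^{t'}-x^{t''}\|$. Replacing $\bar x_\ell$ by $\bar p_\ell$ changes the contribution of the interval to $R$ by at most
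\[
C\Lambda\int_1^\infty\min(\ell,P)\,\ell^{\gamma-2}\,d\ell\le C\Lambda T^\gamma .
\]
After the replacement, Lemma~\ref{lem:path} shows that the contribution is at least $c\sum_{s<t<s+P}\|x^t-x^{t-1}\|^2$. Let $\nu$ be the number of changes of $y$. Since $\Lambda$ and the $\nu$ remaining increments are bounded,
\[
c\sum_{t=1}^T\|x^t-x^{t-1}\|^2\le R+C(1+\nu)T^\gamma .
\]
Taking expectations completes the proof.
\end{proof}

\begin{remark}\label{rem:one}\rm
Suppose that, for fixed constant weights and a fixed $S$, the maps $DF(\cdot,\theta)$ satisfy~\eqref{eq:sector} on a compact convex set containing every $x^t$. Then a single interval suffices, and the movement is at most $C\,\E[\Lambda]\,T^\gamma$, with $C$ depending only on $D$, $S$ and $\gamma$.
\end{remark}

\subsection{Potential games}

\begin{definition}[Rescaled potential game]\rm
A game with scalar actions is a \emph{rescaled potential game} if there are weights $d_i$ and a continuous function $\Phi$ on $\A\times\Theta$ with $\partial_{a_i}\Phi=d_i(a_i)\,\partial_{a_i}u_i$ for all $i$.
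\end{definition}

Constant weights give the weighted potential games of Monderer and Shapley~\cite{MS}. Weights depending on own actions appear in the best-response equivalence of Morris and Ui~\cite{MU}.

\begin{proposition}\label{prop:pot}
In a rescaled potential game, $\sup_TV_T<\infty$.
\end{proposition}

\begin{proof}
Let $y$ be an $\A$-valued profile with each $y_j$ being $\F_j^t$-measurable, and put $b_i=\Psi_i^t(y)$. At a point $s$ between $y_i$ and $b_i$, the conditional marginal utility of player $i$ points towards $b_i$ and has modulus at least $\sigma_i|b_i-s|$. Multiplying by $d_i(s)$ and integrating, we get
\begin{equation}\label{eq:gain}
\E\Phi(b_i,y_{-i},\theta)-\E\Phi(y,\theta)\ge c\|b_i-y_i\|_2^2 .
\end{equation}
So cyclic optimal responses increase $\E\Phi$. By~\eqref{eq:lip} they converge to $x^t$ from every such $y$. Therefore $x^t$ maximizes $\E\Phi$ among these profiles. Apply~\eqref{eq:gain} and~\eqref{eq:res} with $y=x^{t-1}$ to obtain $\E\Phi(x^t,\theta)-\E\Phi(x^{t-1},\theta)\ge c\|x^t-x^{t-1}\|_2^2$, and sum over $t$.
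\end{proof}

\section{Dichotomy of the movement}\label{se:lower}

The lower bounds concern games of the following form. Up to the sign of the types, it includes the three worked examples of~\cite{SX}.

\begin{assumption}[Additive private values]\label{ass:pv}
The sets $\A_i$ and $\Theta_i$ are intervals, and $u_i(a,\theta)=\theta_ia_i+v_i(a)$ with $v_i$ of class $C^3$ near $\A$.
\end{assumption}

Write $G_i=-\partial_{a_i}v_i$, so that $F(a,\theta)=G(a)-\theta$ and $J=\nabla G$. We call $a$ \emph{attainable} if $a\in\inte\A$ and $G(a)\in\inte\Theta$. Such an $a$ is the complete-information equilibrium of an interior type profile.

\subsection{Persistent signals}

\begin{definition}[Certificate]\rm
Let $0<\phi<\pi/2$. A \emph{$\phi$-certificate} is a random pair $(A,X)$ with finitely many values, where $A$ is attainable and $X$ is an $n\times n$ Hermitian positive semidefinite matrix whose diagonal is nonrandom and not zero, such that
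\begin{equation}\label{eq:cert}
\E[L_i\mid A_i]=0\quad\text{for all }i,\qquad\text{where }L_i:=\im\big(e^{-\ii\phi}(J(A)^\top X)_{ii}\big).
\end{equation}
\end{definition}

From a certificate we build signals that are smoother than Brownian motion, but whose covariation with the marginal utilities is nearly the same on every time scale. This forces the equilibrium to be rough.

\begin{proposition}\label{prop:key}
Let Assumption~\ref{ass:pv} hold, let $(A,X)$ be a $\phi$-certificate, and put $\gamma=2\phi/\pi$. There are $c,C,\delta_0>0$ such that for each $\delta\in(0,\delta_0]$ some flow indexed by $t\in[0,1]$ has the following properties. Its types and equilibria satisfy $|\theta_i-\E[G_i(A)\mid A_i]|\le\delta$ and $\|x(t)-A\|\le C\delta$. The numbers
\[
m(T):=T^{-\gamma/2}\Big(\sum_{t=1}^T\E\big\|x(\tfrac tT)-x(\tfrac{t-1}T)\big\|^2\Big)^{1/2}
\]
satisfy
\begin{equation}\label{eq:key}
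c\delta\le m(2^k)+\delta\sum_{j=1}^km(2^j),\qquad\forall k\ge1 .
\end{equation}
If $J$ is constant, then $m(T)\ge c\delta$ for all $T\ge1$.
\end{proposition}

\begin{proof}
\underline{Step 1: the signals}. Given $(A,X)$, let $Z$ be the centered $\R^n$-valued Gaussian process on $[-1,1]$ with covariance
\[
\E[Z(s)Z(t)^\top\mid A,X]=\re\Big(X\int_0^\infty(e^{\ii\xi s}-1)(e^{-\ii\xi t}-1)\,\xi^{-2-\gamma}\,d\xi\Big).
\]
This kernel is positive semidefinite because $X\succeq0$. The process is a multivariate fractional Brownian motion, see~\cite{DP}. Write $Z(I)=Z(t)-Z(s)$ for $I=[s,t]$. By scaling, $\E\|Z(I)\|^2=C|I|^{1+\gamma}$. For $h>0$ we have the Abel integral
\[
\int_0^\infty e^{\ii\xi h}\xi^{-\gamma}\,d\xi=\Gamma(1-\gamma)\,\ii e^{-\ii\phi}h^{\gamma-1}.
\]
Consequently, if $I$ lies to the right of $I'$, then
\begin{equation}\label{eq:cov}
\E[Z(I)Z(I')^\top\mid A,X]=-\im(e^{-\ii\phi}X)\,\Gamma(1-\gamma)\int_I\int_{I'}(s-t)^{\gamma-1}\,dt\,ds .
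\end{equation}

Let $\F_i^t=\sigma(A_i,\,Z_i(s):s\le t)$. The conditional law of $Z_i$ depends only on the constant $X_{ii}$, so $Z_i$ is independent of $(A,X)$. We claim that
\begin{equation}\label{eq:adj}
\E\big[(J(A)^\top Z(I))_i\,\big|\,\F_i^t\big]=0,\qquad I\subset[t,1].
\end{equation}
If $X_{ii}=0$, then $Z_i=0$ and the claim holds because $Z$ is centered. Otherwise, condition on $(A,X)$. By~\eqref{eq:cov}, the Gaussian variable
\[
(J(A)^\top Z(I))_i+\frac{L_i}{X_{ii}\sin\phi}\,Z_i(I)
\]
is uncorrelated with all increments of $Z_i$ before time $t$, hence independent of them. Its conditional mean given $\F_i^t$ is therefore zero. By independence and~\eqref{eq:cert},
$\E[L_iZ_i(I)\mid\F_i^t]=\E[L_i\mid A_i]\,\E[Z_i(I)\mid\F_i^t]=0$. This proves~\eqref{eq:adj}.

\underline{Step 2: the types}. Put
\[
\theta_i=\E[G_i(A)\mid A_i]+\delta\,\sgn Z_i([-1,0]).
\]
For small $\delta$ this lies in $\Theta_i$. Against $A_{-i}$, the conditional marginal utility of player $i$ at $A_i$ has modulus at most $\delta$. Hence $|\Psi_i^t(A)-A_i|\le\delta/\sigma_i$, and~\eqref{eq:res} gives $\|x(t)-A\|\le C\delta$. For small $\delta$ the equilibrium is interior, so
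\begin{equation}\label{eq:int}
\E[G_i(x(t))-\theta_i\mid\F_i^t]=0 .
\end{equation}
Write $G(x(t))=G(A)+J(A)(x(t)-A)+r(t)$. Since $J$ is Lipschitz,
\begin{equation}\label{eq:rem}
\|r(t)\|\le C\delta^2,\qquad\|r(t)-r(s)\|\le C\delta\|x(t)-x(s)\| .
\end{equation}

\underline{Step 3: an almost additive quantity}. For $I=[s,t]\subset[0,1]$, let
\[
B(I):=\E\ip{G(x(t))-G(x(s))}{Z(I)} .
\]
By~\eqref{eq:int} at time $1$, $B([0,1])=\E\ip{\theta-G(x(0))}{Z([0,1])}$. The terms that depend only on $A$ contribute nothing, and the linear term vanishes by~\eqref{eq:adj}. By~\eqref{eq:cov}, $Z_i([-1,0])$ and $Z_i([0,1])$ are positively correlated when $X_{ii}>0$. Thus, for small $\delta$,
\begin{equation}\label{eq:top}
B([0,1])\ge\delta\sum_i\E\big[Z_i([0,1])\sgn Z_i([-1,0])\big]-C\delta^2\ge c\delta .
\end{equation}

Splitting $[s,t]$ at a point $t'$ creates two cross terms. The one containing $Z([s,t'])$ vanishes by~\eqref{eq:int} at times $t'$ and $t$. In the other, the linear part vanishes by~\eqref{eq:adj}. Hence
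\begin{equation}\label{eq:split}
B([s,t])-B([s,t'])-B([t',t])=\E\ip{r(t')-r(s)}{Z([t',t])} .
\end{equation}
Let $B_T$ be the sum of $B(I)$ over the partition of $[0,1]$ into $T$ equal intervals. Over this partition, $\sum_I\E\|Z(I)\|^2=CT^{-\gamma}$. The Cauchy--Schwarz inequality, \eqref{eq:rem} and~\eqref{eq:split} give
\[
|B_T|\le Cm(T),\qquad|B_{2T}-B_T|\le C\delta\,m(2T).
\]
Together with~\eqref{eq:top}, this proves~\eqref{eq:key}. If $J$ is constant, then $r=0$ and $B_T=B_1$ for all $T$.
\end{proof}

\subsection{Existence of certificates}

For an $n\times n$ matrix $H$, let $\varphi_0(H)$ be the infimum of $\angle(DH)$ over positive diagonal matrices $D$. In control theory this is known as the essential phase~\cite{WCQ}. By congruence, $\varphi_0(H^\top)=\varphi_0(H)$. If $Hz=\lambda z$, then $z^*DHz=\lambda z^*Dz$, so $\varphi_0(H)\ge|\arg\lambda|$. Apply this to a $2\times2$ principal submatrix of $J=J(a)$, with rows scaled to have unit diagonal. It follows that
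\begin{equation}\label{eq:two}
\tan^2\varphi_0(J)\ge-\frac{J_{ij}J_{ji}}{J_{ii}J_{jj}},\qquad i\ne j .
\end{equation}

\begin{lemma}\label{lem:point}
If $a$ is attainable and $\phi:=\varphi_0(J(a))>0$, then there is a nonrandom $\phi$-certificate $(a,X)$.
\end{lemma}

\begin{proof}
We have $\phi<\pi/2$ by Proposition~\ref{prop:angle}. The vectors $(L_i)_{i\le n}$ obtained from matrices $X\succeq0$ of trace one form a compact convex set. Suppose that it misses $0$. Separation, applied with $X=zz^*$, gives a real diagonal $D$ with $\im(e^{-\ii\phi}z^*DJ(a)^\top z)<0$ for all $z\ne0$. Coordinate vectors show that $D\succ0$. Using both $z$ and $\bar z$, we get $\angle(DJ(a)^\top)<\phi$, contrary to the definition of $\phi$.
\end{proof}

\begin{theorem}[Dichotomy]\label{thm:dich}
Suppose: (a) Assumptions~\ref{ass:main} and~\ref{ass:pv} hold; (b) $G(\A)\subset\Theta$; (c) the directed graph of pairs $(i,j)$, $i\neq j$, such that $J_{ij}$ has no zero on $\A$ is strongly connected. Then the following assertions hold.
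\begin{itemize}
\item[(i)] If the game is a rescaled potential game, then $\sup_TV_T<\infty$.
\item[(ii)] Otherwise there is $\kappa>0$ such that $V_T\ge T^\kappa$ for all large $T$.
\end{itemize}
\end{theorem}

Condition~(b) says that, against any actions of the rivals, every action satisfies the first-order equation of some type. Since $J_{ii}>0$, it makes every interior profile attainable.

\begin{proof}
\underline{Part (i)} is Proposition~\ref{prop:pot}.

\underline{Part (ii)}. We first find a certificate. For a nonempty finite product set $Q=\prod_iQ_i\subset\inte\A$, consider the linear system
\begin{equation}\label{eq:sym}
e_i(a_i)J_{ji}(a)=e_j(a_j)J_{ij}(a),\qquad a\in Q,\ i\ne j,
\end{equation}
in the unknown functions $e_i:Q_i\to\R$. If $e_i$ has a zero and $(i,j)$ is an edge, then $e_j\equiv0$. By~(c), a nonzero solution therefore vanishes nowhere, and it is unique up to a scalar. There are three cases.

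\emph{Case 1: for some $Q$, the only solution is zero.} Consider the linear map that sends a family $(\Xi(a))_{a\in Q}$ of real skew matrices to the numbers
\[
\sum_{a\in Q:\,a_i=b}(J(a)^\top\Xi(a))_{ii},\qquad i\le n,\ b\in Q_i .
\]
The annihilator of its range is the solution set of~\eqref{eq:sym}, so the map is onto. Choose $\Xi$ for which these numbers equal $\sum_{a:\,a_i=b}J_{ii}(a)$. Let $A$ be uniform on $Q$, and put $X=I+\ii\tan\phi\;\Xi(A)$, with $\phi>0$ so small that $X\succeq0$. Then
\[
\E[(J(A)^\top X)_{ii}\mid A_i]=(1+\ii\tan\phi)\,\E[J_{ii}(A)\mid A_i],
\]
so $(A,X)$ is a $\phi$-certificate.

\emph{Case 2: for some $Q$, a solution takes both signs.} By connectedness, $e_i(a_i)e_j(a_j)<0$ for some edge $(i,j)$ and some $a\in Q$. Then $J_{ij}(a)J_{ji}(a)<0$, and~\eqref{eq:two} and Lemma~\ref{lem:point} give a certificate.

\emph{Case 3: every $Q$ has a positive solution.} By uniqueness, these solutions can be normalized to fit together on $\inte\A$. The functions $d_i=1/e_i$ satisfy $d_iJ_{ij}=d_jJ_{ji}$. Along an edge $(i,j)$ we have $d_i=d_jJ_{ji}/J_{ij}$ and $e_j=e_iJ_{ji}/J_{ij}$. Freezing all coordinates but one shows that $d_i$ and $e_j$ have $C^1$ extensions to the closed intervals. Each player has an incoming and an outgoing edge, so every $d_i$ extends to a positive $C^1$ function. The form $-\sum_id_i(a_i)G_i(a)\,da_i$ is closed on the box $\A$, and so has a primitive $\Phi_0$. Then $\Phi_0(a)+\sum_i\theta_i\int_{\min\A_i}^{a_i}d_i(s)\,ds$ is a rescaled potential. This case is excluded in Part~(ii).

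Thus Proposition~\ref{prop:key} applies with some $\gamma\in(0,1)$. Fix $k$ and put $V=\max(1,V_{2^k})$. By Theorem~\ref{thm:sim} and the bound $\|x(t)-A\|\le C\delta$,
\[
m(2^j)\le2^{-j\gamma/2}\min\big(V^{1/2},\,C\delta2^{j/2}\big),\qquad j\le k .
\]
Summing the two geometric series gives $\sum_{j\le k}m(2^j)\le C\delta^\gamma V^{(1-\gamma)/2}$. Take $\delta=\delta_1V^{-(1-\gamma)/(2\gamma)}$, with a constant $\delta_1\le\delta_0$ so small that the last term of~\eqref{eq:key} is at most half of its left side. Then
\[
cV^{-(1-\gamma)/(2\gamma)}\le m(2^k)\le2^{-k\gamma/2}V^{1/2},
\]
that is, $V\ge c2^{k\gamma^2}$. Since $V_T$ is nondecreasing, any $\kappa\in(0,\gamma^2)$ works.
\end{proof}

\begin{example}[Cournot duopoly with curved demand]\label{ex:cournot}\rm
Let $\A_i=[0,1]$, let $0\le\beta<1/3$, and let
\[
u_i=a_i\big(p_0-(a_1+a_2)-\beta(a_1+a_2)^2\big)+\theta_ia_i-\tfrac12a_i^2 .
\]
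Here $-\theta_i$ is a unit cost, ranging over an interval wide enough for condition~(b). Then $J_{ii}\ge3$ and $J_{ij}=1+4\beta a_i+2\beta a_j$, so we may take $\rho(M)=(1+6\beta)/3<1$.

For $\beta=0$ the payoffs have the form of~\cite[Example~6.1]{SX}. The game has a potential, and $V_T$ is bounded. For $\beta>0$, a rescaled potential would require $J_{12}/J_{21}=d_2(a_2)/d_1(a_1)$. However,
\[
\partial_{a_1}\partial_{a_2}\log(J_{12}/J_{21})=8\beta^2\big(J_{21}^{-2}-J_{12}^{-2}\big)\ne0\qquad\text{for }a_1\ne a_2 .
\]
So $V_T$ grows polynomially. Yet $\varphi_0(J(a))=0$ at every point, because $\mathrm{diag}(J_{21},J_{12})J$ is symmetric and positive definite. These weights cannot be used, since each depends on the rival's action, which the player does not know.
\end{example}

\section{Exact growth rates}\label{se:exact}

We now match the upper and lower bounds in two classes of games.

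\begin{theorem}[Growth rates]\label{thm:exact}
Let Assumptions~\ref{ass:main} and~\ref{ass:pv} hold. Then the following assertions hold.
\begin{itemize}
\item[(i)] If $a$ is attainable and $\varphi_0(J(a))>0$, then $V_T\ge T^{\frac2\pi\varphi_0(J(a))-o(1)}$.
\item[(ii)] Let $J$ be constant and irreducible, let some profile be attainable, and put $\gamma=\frac2\pi\varphi_0(J)$. If $\gamma=0$, then the game is a weighted potential game and $V_T$ is bounded. If $\gamma>0$, then
\[
cT^\gamma\le V_T\le CT^\gamma,\qquad\forall T\ge1 .
\]
\item[(iii)] Let $n=2$, $v_i(a)=a_ih_i(a_{-i})-c_i(a_i)$ and $G(\A)\subset\Theta$. If
\[
\chi:=\max_{a\in\A}\frac{-h_1'(a_2)h_2'(a_1)}{c_1''(a_1)c_2''(a_2)}>0,
\]
then $V_T=T^{\frac2\pi\arctan\sqrt\chi+o(1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
\underline{Part (i)}. Let $\gamma=\frac2\pi\varphi_0(J(a))$, and use the flows given by Lemma~\ref{lem:point} and Proposition~\ref{prop:key}. Fix $\epsilon\in(0,1-\gamma)$ and constant weights with $\angle(DJ(a))<\pi(\gamma+\epsilon)/2$. Both $x(t)-a$ and $F(x(t),\theta)$ are $O(\delta)$. For small $\delta$, Remark~\ref{rem:one} therefore applies on a fixed neighborhood of $a$, with exponent $\gamma+\epsilon$ and $\Lambda\le C\delta^2$. It gives $m(T)\le C\delta T^{\epsilon/2}$. With $\delta=\delta_12^{-k\epsilon/2}$ and $\delta_1$ small, \eqref{eq:key} yields $m(2^k)\ge c\delta$. By Theorem~\ref{thm:sim}, $V_{2^k}\ge c2^{k(\gamma-\epsilon)}$. The claim follows by monotonicity.

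\underline{Part (ii)}. We show that the infimum defining $\varphi_0(J)$ is attained. Let $D\succeq0$ be a limit of a minimizing sequence of trace one, and let $S$ and $K$ be the symmetric and skew parts of $DJ$. Then $S\succeq0$ and $|v^\top Kv'|\le\tan\varphi_0(J)\,\|v\|_S\|v'\|_S$. If $d_i=0$, then $S_{ii}=0$, so $d_jJ_{ji}=2S_{ij}=0$ for all $j$. Irreducibility would then force $D=0$. Hence $D\succ0$. If $Sv=0$, then $Kv=0$, so $Jv=0$ and $v=0$ by Proposition~\ref{prop:angle}. Thus $S\succ0$ and $\angle(DJ)=\varphi_0(J)$.

If $\gamma=0$, then $DJ$ is symmetric and Proposition~\ref{prop:pot} applies. If $\gamma>0$, Remark~\ref{rem:one} gives the upper bound. The lower bound follows from Lemma~\ref{lem:point}, the last assertion of Proposition~\ref{prop:key} with $\delta=\delta_0$, and Theorem~\ref{thm:sim}.

\underline{Part (iii)}. The lower bound follows from Part~(i) and~\eqref{eq:two}, since attainable profiles are dense. For the upper bound, take $d_1=|h_2'(a_1)|+\epsilon$ and $d_2=|h_1'(a_2)|+\epsilon$. The matrix $DJ$ is congruent to $D^{1/2}JD^{-1/2}$. As $\epsilon\to0$, the latter converges uniformly to
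\[
\begin{pmatrix}c_1''&-\sgn(h_1')\sqrt{|h_1'h_2'|}\\[2pt]-\sgn(h_2')\sqrt{|h_1'h_2'|}&c_2''\end{pmatrix}.
\]
Its symmetric part is uniformly positive definite, because $|h_1'h_2'|\le\rho(M)^2c_1''c_2''$. Its angle is zero where $h_1'h_2'\ge0$, and is $\arctan\sqrt{|h_1'h_2'|/(c_1''c_2'')}$ elsewhere. Hence $\varphi\le\arctan\sqrt\chi$, and Theorem~\ref{thm:upper} applies.
\end{proof}

\begin{example}[Same contraction matrix, different movement]\rm
The game in~\cite[Example~4.1]{SX} has $J=\left(\begin{smallmatrix}1&2\\2/5&1\end{smallmatrix}\right)$. It has a weighted potential, so its movement is bounded. Replace $2/5$ by $-2/5$, and suppose that some profile is attainable. The matrix $M$ is unchanged. The weights $(1,5)$ and~\eqref{eq:two} give $\tan\varphi_0(J)=\sqrt{4/5}$, so $V_T$ has exact order $T^\gamma$ with $\gamma=\frac2\pi\arctan\sqrt{4/5}\approx0.465$.
\end{example}

\begin{example}[Sharpness of the general bound]\label{ex:ring}\rm
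Let $0<\rho<1$, $n\ge3$, $\A_i=\Theta_i=[-1,1]$, and
\[
u_i=\theta_ia_i-\tfrac12a_i^2+\rho\,a_ia_{i+1},
\]
with indices modulo $n$. This game is supermodular, $0$ is attainable, and $\rho(M)=\rho$. The matrix $J$ is normal, so its numerical range is the convex hull of its eigenvalues. Therefore
\[
\varphi_0(J)=\max_j\big|\arg(1-\rho e^{2\pi\ii j/n})\big|\longrightarrow\arcsin\rho\qquad(n\to\infty).
\]
Hence $\frac2\pi\arcsin\rho(M)$ in Theorem~\ref{thm:upper} cannot be replaced by a smaller function of $\rho(M)$. In particular, the exponent of a contractive supermodular game can be arbitrarily close to one.
\end{example}

\section{Concluding Remarks}\label{se:end}

The condition $\rho(M)<1$ bounds the expected number of large revisions of an equilibrium, but not the sum of the squared small ones. Within the class of Theorem~\ref{thm:dich}, the bound familiar from a single Bayesian forecaster characterizes rescaled potential games. Outside that subclass, large cumulative movement of strategies is compatible with exact Bayesian updating and a unique equilibrium.

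Two limitations should be noted. First, the lower bounds are worst-case statements. The learning model depends on $T$ and stores information in fine details of the types, and we make no claim about a fixed regular parametric family. Second, we have not determined the exponent of every nonlinear game. Under Assumption~\ref{ass:pv} our bounds on it are $\frac2\pi\sup_a\varphi_0(J(a))$, over attainable $a$, and $\frac2\pi\varphi$. Example~\ref{ex:cournot} shows that the first can be too small. We do not know whether the second is always attained under the conditions of Theorem~\ref{thm:dich}.

\appendix
\section{Appendix}

\subsection{An inequality for periodic paths}

The proof of Theorem~\ref{thm:upper} uses a deterministic estimate. Its proof is a frequency-domain argument with a causal multiplier, in the spirit of Zames and Falb~\cite{ZF}. For a bounded function $p$ on $\R$ and $\ell>0$, define the backward average
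\begin{equation}\label{eq:avg}
\bar p_\ell(t):=\int_0^\infty e^{-s}p(t-\ell s)\,ds .
\end{equation}

\begin{lemma}\label{lem:path}
Let $0<\gamma<1$, $k=\tan(\pi\gamma/2)$ and $S\succ0$. Let $g$ be a $C^1$ vector field near a compact convex set $Q$. Suppose that on $Q$, for all real vectors $v,v'$,
\begin{equation}\label{eq:sector}
v^\top\nabla g\,v\ge\|v\|_S^2,\qquad|v^\top(\nabla g-\nabla g^\top)v'|\le2k\|v\|_S\|v'\|_S .
\end{equation}
Then there is $c_\gamma>0$, depending only on $\gamma$, such that every $P$-periodic sequence $(p^t)_{t\in\mathbb Z}$ in $Q$ satisfies, with $p(t)=p^{\lfloor t\rfloor}$,
\[
c_\gamma\sum_{t=1}^P\|p^t-p^{t-1}\|_S^2\le\int_1^\infty\!\!\int_0^P\ip{g(p(t))}{p(t)-\bar p_\ell(t)}\,dt\;\ell^{\gamma-2}\,d\ell .
\]
\end{lemma}

\begin{proof}
Write $p(t)=\sum_m\hat p_me^{\ii\xi_mt}$ with $\xi_m=2\pi m/P$. The function $\bar p_\ell$ is a Lipschitz loop in $Q$. Its Fourier coefficients are $\hat p_m/(1+\ii\ell\xi_m)$, and $p-\bar p_\ell=\ell\,\bar p_\ell'$. By the first inequality in~\eqref{eq:sector},
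\[
\int_0^P\ip{g(p)}{p-\bar p_\ell}\,dt\ge\int_0^P\|p-\bar p_\ell\|_S^2\,dt+\ell\int_0^P\ip{g(\bar p_\ell)}{\bar p_\ell'}\,dt .
\]
Parametrize the loop by the unit circle, and let $Y$ be its harmonic extension to the disc. It takes values in $Q$. Apply Stokes' theorem on discs of radius increasing to one, and use the second inequality in~\eqref{eq:sector}. This gives
\[
\Big|\int_0^P\ip{g(\bar p_\ell)}{\bar p_\ell'}\,dt\Big|\le k\iint\big(\|\partial_1Y\|_S^2+\|\partial_2Y\|_S^2\big)=kP\sum_m\frac{|\xi_m|\,\|\hat p_m\|_S^2}{1+\ell^2\xi_m^2}.
\]
By Parseval's identity, the double integral in the lemma is therefore at least
\[
P\sum_{m\ne0}\|\hat p_m\|_S^2\,|\xi_m|^{1-\gamma}h(|\xi_m|),\qquad h(\xi):=\int_\xi^\infty\frac{s^2-ks}{1+s^2}\,s^{\gamma-2}\,ds .
\]
The choice of $k$ gives
\[
h(0)=\frac\pi2\Big(\frac1{\cos(\pi\gamma/2)}-\frac k{\sin(\pi\gamma/2)}\Big)=0 .
\]
The function $h$ increases on $(0,k)$ and then decreases to zero, so it is positive on $(0,\infty)$. Moreover, $\xi^{1-\gamma}h(\xi)$ is asymptotic to $k\xi/\gamma$ at zero and tends to $1/(1-\gamma)$ at infinity. Hence it is at least $c_\gamma|1-e^{-\ii\xi}|^2$. Finally,
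\[
P\sum_m\|\hat p_m\|_S^2\,|1-e^{-\ii\xi_m}|^2=\int_0^P\|p(t)-p(t-1)\|_S^2\,dt=\sum_{t=1}^P\|p^t-p^{t-1}\|_S^2 ,
\]
which proves the lemma.
\end{proof}

\end{document}
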